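# Convergence of Scale-Invariant Training with Batch Normalization: A Weighted-Norm Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a network with batch normalization does not change when the weight vector of a neuron is multiplied by a positive number. Yi (2022) studied two gradient methods that respect this symmetry, PSI-GD and PSI-SGD, and stated explicit convergence bounds of order $1/T$ and $1/\sqrt T$ for them. We derive both bounds from one Taylor estimate and one telescoping sum in a weighted norm. The deterministic bound at $T=1$ supplies the last step of the stochastic bound, and this also repairs an invalid step in the original proof. The learning rates are unchanged and the constants are the same or smaller. We impose the variance bound at the normalized weights, where the original proof uses it. An example shows that the stochastic theorem is false if this bound is imposed only along the unnormalized trajectory.

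## 1 Introduction

Batch normalization (BN) (Ioffe and Szegedy, 2015) makes the output of a neuron depend on the direction of its weight vector and not on its length. This is the positively scale-invariant (PSI) property. The gradient does depend on the length, so ordinary gradient descent treats equivalent networks differently.

Yi (2022) removes this dependence by working on a quotient space, the PSI manifold. The resulting algorithms, PSI-GD and PSI-SGD, multiply the gradient of each weight vector by its squared length. The main result of that paper, its Theorems 2 and 3, gives their convergence rates. The proof first treats Euclidean GD and SGD by two separate block-by-block calculations, and then transfers each calculation to the PSI setting.

We give one short argument for both algorithms. The prescribed learning rates are proportional to the reciprocals of bounds on the block row sums of the Hessian. In the norm weighted by these reciprocals, the loss satisfies the descent inequality of a $1$-smooth function along every step that the algorithms can take. The rest is a scalar calculation. The complete proof is Appendix A, which uses nothing beyond calculus and the bias–variance identity.

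One hypothesis needs care. Yi writes the variance bound at the iterates but applies it at their normalizations. If the bound is understood to hold on the region where that paper works, namely weight norms at least one, it covers the normalizations, and we prove the theorem in full. If it is understood to hold only at the unnormalized iterates, the stochastic theorem is false (Section 5). The deterministic theorem is unaffected.

## 2 Related Works

**Optimization on Manifold.** Badrinarayanan et al. (2015) and Cho and Lee (2017) proposed symmetry-invariant updates for neural networks. Boumal et al. (2019) obtain the $1/T$ rate on a general manifold from a quadratic upper bound along the retraction. Lemma 1 below is a bound of that type, with explicit constants. Training directly on the sphere is studied by Kodryan et al. (2022) and, under geodesic convexity, by Graldi et al. (2026).

**PSI property.** Apart from Yi (2022), the closest work is Arora et al. (2019). It contains the smoothness assumption used here, the identities (1), the recursion for normalized weights, and a blockwise Taylor estimate. Z. Li et al. (2022) also exploit the bounded Hessian of a PSI loss outside a ball. We take these geometric ideas from them. Their theorems concern ordinary GD and SGD, without or with weight decay, and their proofs must control the evolution of the weight norms.

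**Nonconvex rates.** Summing a descent inequality is the classical method (Nesterov, 2004; Ghadimi and Lan, 2013), and bounding a squared gradient by the optimality gap is equally classical. Weighted gradient norms are used with matrix learning rates by, among others, H. Li et al. (2023). Our Hessian estimate is a form of block diagonal dominance (Feingold and Varga, 1962). We claim none of these tools as new. The contribution is their arrangement into a short and complete proof of Yi's bounds.

## 3 Background

### 3.1 Problem Set Up

Write the parameters as
$$x=(x^{(0)},x^{(1)},\dots,x^{(m)})=(g,w^{(1)},\dots,w^{(m)}),\qquad m\ge1 .$$
The $w^{(i)}$ are nonzero weight vectors, and block $0$ holds the remaining parameters $g$. We write $\nabla_i$ and $\nabla^2_{ij}$ for blocks of the gradient and Hessian. Norms without a subscript are Euclidean for vectors and spectral for matrices.

A *rescaling* is a block diagonal matrix $A=\operatorname{diag}(a_0I,\dots,a_mI)$ with $a_0=1$ and all $a_i>0$. A function $f$ is *PSI* if $f(Ax)=f(x)$ for every rescaling. Differentiating this identity in $x$, and also in $a_i$ at $A=I$, gives
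$$\nabla f(Ax)=A^{-1}\nabla f(x),\qquad \nabla^2f(Ax)=A^{-1}\nabla^2f(x)A^{-1},\qquad \nabla_if(x)\perp x^{(i)}\ \ (i\ge1), \tag{1}$$
whenever the derivatives exist.

A point is *normalized* if all its weight vectors have length one. Every $x$ equals $A\bar x$, where $\bar x$ is normalized and $a_i=\|w^{(i)}\|$ for $i\ge1$. In Yi's notation, $x$ is $(W,g)$ and $\bar x$ is $(V,g)$.

The training loss $\mathcal L=\frac1n\sum_{k=1}^n\ell_k$ is an average of differentiable PSI functions. We assume that $\mathcal L$ is twice continuously differentiable and bounded below. For a given initial point $x_0$, put
$$\Delta=\mathcal L(x_0)-\inf\mathcal L .$$

### 3.2 Optimization on the PSI Manifold

Both algorithms have the form
$$w^{(i)}_{t+1}=w^{(i)}_t-\eta_i\|w^{(i)}_t\|^2\,\nabla_i\hat{\mathcal L}_t(x_t),\qquad g_{t+1}=g_t-\eta_0\nabla_0\hat{\mathcal L}_t(x_t). \tag{2}$$
PSI-GD takes $\hat{\mathcal L}_t=\mathcal L$. PSI-SGD takes for $\hat{\mathcal L}_t$ the average loss of a fresh random batch of fixed size, whose gradient is unbiased given the past.

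In either case $\hat{\mathcal L}_t$ is PSI. By (1), each weight vector moves perpendicularly to itself, so it never vanishes. A finite run has finitely many outcomes, so all expectations below are finite. We need no further information about the manifold.

## 4 One Inequality Gives Both Rates

### 4.1 Convergence Results

Following Yi (2022), assume that at every normalized point, for $1\le i,j\le m$,
$$\|\nabla^2_{ij}\mathcal L\|\le L^{vv}_{ij},\qquad \|\nabla^2_{i0}\mathcal L\|\le L^{vg}_i,\qquad \|\nabla^2_{00}\mathcal L\|\le L^{gg}. \tag{3}$$
Define
$$L_i=L_i^{vg}+\sum_{j=1}^mL^{vv}_{ij}\ \ (i\ge1),\qquad L_0=mL^{gg}+\sum_{i=1}^mL_i^{vg},\qquad \tilde L=\max_{0\le i\le m}L_i. \tag{4}$$
Here $L_i$ and $L_0$ are Yi's $\tilde L_{v^{(i)}}$ and $\tilde L_g$. They are taken to be positive, so that the learning rates below are defined.

For PSI-SGD, assume also that
$$\mathbb E\big\|\nabla_i\hat{\mathcal L}_t(\bar x_t)-\nabla_i\mathcal L(\bar x_t)\big\|^2\le\sigma^2\qquad(0\le i\le m,\ \ 0\le t<T). \tag{5}$$

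**Theorem 1** (Theorem 2 of Yi, 2022). *Under (3), PSI-GD with $\eta_i=1/L_i$ satisfies, for every $T\ge1$,*
$$\min_{0\le t<T}\|\nabla\mathcal L(\bar x_t)\|^2\le\frac{2\tilde L\Delta}{T}. \tag{6}$$

**Theorem 2** (Theorem 3 of Yi, 2022). *Let $T\ge1$. Under (3) and (5), PSI-SGD with $\eta_i=1/(L_i\sqrt T)$ satisfies*
$$\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(\bar x_t)\|^2\le\frac{2\tilde L\Delta}{\sqrt T}+\frac{\sigma^2\tilde L}{2\sqrt T}\sum_{i=0}^m\frac1{L_i}. \tag{7}$$

The original statement has $\sum_{i=1}^m(1/L_0+1/L_i)$ as its last factor. That sum counts $1/L_0$ a total of $m$ times, so (7) implies the original bound.

Both theorems rest on the next lemma. Set
$$D=\operatorname{diag}(L_0I,\dots,L_mI),\qquad \langle p,p'\rangle_*=p^\top D^{-1}p',\qquad \|p\|_*^2=\langle p,p\rangle_* ,$$
and note that $\|p\|^2\le\tilde L\|p\|_*^2$.

**Lemma 1.** *Assume (3). If $x$ is normalized and $p^{(i)}\perp x^{(i)}$ for all $i\ge1$, then*
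$$\mathcal L(x-D^{-1}p)\le\mathcal L(x)-\langle\nabla\mathcal L(x),p\rangle_*+\tfrac12\|p\|_*^2. \tag{8}$$

Appendix A.1 proves the lemma, and Appendix A.2 proves the two theorems together.

**Remark 1.** The proof uses only that $L_i$ bounds $\sum_{j=0}^m\|\nabla^2_{ij}\mathcal L\|$ at normalized points. Hence the theorems also hold with $L^{gg}$ in place of $mL^{gg}$ in (4).

### 4.2 Why the Proof Is Shorter

The only earlier proof of these statements that we know is Appendix D of Yi (2022). It consists of four linked proofs with seventeen displays, most of them several lines long. Appendix A has five one-line displays. The saving has three sources.

1. **The blocks are handled once.** The original proof carries products of gradient blocks through the calculation. It estimates them for GD, and again under expectations for SGD. Lemma 1 disposes of the blocks before any algorithm or randomness appears. Its linear and quadratic terms use the same inner product, so one bias–variance identity suffices.

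2. **The weight norms cancel at the start.** We need no Euclidean convergence theorem and no transfer from it.

3. **Theorem 1 finishes Theorem 2.** The step marked $a$ in Yi's Appendix D.2 replaces $-\eta_i+L_i\eta_i^2/2$ by $-\eta_i$ in an upper bound, which is not valid. The usual remedy is to keep the term and divide by the resulting coefficient. This puts $2\sqrt T-1$ in place of $2\sqrt T$ in the noise term, and misses the stated bound when $m=1$ and $\sigma$ is large. We instead bound the leftover term by $\Delta$, using the deterministic case with $T=1$.

One could also assemble a proof from the literature, applying Boumal et al. (2019) to a weighted product of spheres and a Euclidean factor, and adapting Ghadimi and Lan (2013) for the noise. That route still has to prove Lemma 1, because such an inequality is its hypothesis. It then adds a metric, a retraction and two convergence theorems, and it ends with the denominator $2\sqrt T-1$.

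**Remark 2.** Yi's Euclidean bounds, Theorems 4 and 5 of that paper, follow from the same argument. They assume Hessian bounds at all points, so the proof of Lemma 1 applies without normalizing $x$. Then read Appendix A.2 with $\bar x_t$ replaced by $x_t$ and $A_t$ by $I$.

## 5 A Toy Example on the Variance Assumption

Yi (2022) displays (5) with $x_t$ in place of $\bar x_t$, up to a misprinted subscript in the line for $g$. The accompanying remark treats it as a bound valid for weights away from zero, and the later discussion works with $\|w^{(i)}\|\ge1$. The proof, in Appendix D.4 of that paper, applies it to stochastic gradients at $\bar x_t$.

By (1), the variance of block $i\ge1$ at $x$ is its variance at $\bar x$ divided by $\|w^{(i)}\|^2$. The variance of block $0$ is the same at both points. So a variance bound on the whole region $\{\|w^{(i)}\|\ge1\text{ for all }i\}$ is equivalent to the same bound at normalized points, and it implies (5).

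A bound along the unnormalized trajectory alone is not enough.

**Proposition 1.** *There are smooth PSI sample losses satisfying (3), and a run of PSI-SGD with $m=1$, $\|w_0\|\ge1$ and the learning rates of Theorem 2, for which (5) holds with $x_t$ in place of $\bar x_t$ but (7) fails.*

The example is in Appendix B. Since $m=1$, the bound that fails is exactly the original one. The reason is that enlarging $w_0$ shrinks the unnormalized variance while leaving the normalized trajectory unchanged.

**Remark 3.** Suppose that only the trajectory bound is known, and that $\|w_t^{(i)}\|\le R$ throughout, where $R\ge1$. Then (5), and hence (7), holds with $R^2\sigma^2$ in place of $\sigma^2$.

## 6 Conclusion

In the norm determined by their learning rates, PSI-GD and PSI-SGD obey a single descent inequality. Summing it proves both convergence bounds with the stated constants. For the stochastic bound, the noise must be controlled at the normalized weights, where the smoothness and the gradient are also measured.

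## References

- S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019. arXiv:1812.03981.
- V. Badrinarayanan, B. Mishra, and R. Cipolla. Symmetry-invariant optimization in deep networks. arXiv:1511.01754, 2015.
- N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA Journal of Numerical Analysis*, 39(1):1–33, 2019.
- M. Cho and J. Lee. Riemannian approach to batch normalization. *NeurIPS*, 2017.
- D. G. Feingold and R. S. Varga. Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem. *Pacific Journal of Mathematics*, 12(4):1241–1250, 1962.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
- J. Graldi, A. Orvieto, and A. Koloskova. From learning rates to rotational schedules: Finite-horizon theory on the sphere. arXiv:2611.29579, 2026.
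- S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.
- M. Kodryan, E. Lobacheva, M. Nakhodnov, and D. Vetrov. Training scale-invariant neural networks on the sphere can happen in three regimes. arXiv:2209.03695, 2022.
- H. Li, A. Karagulyan, and P. Richtárik. Det-CGD: Compressed gradient descent with matrix stepsizes for non-convex optimization. arXiv:2305.12568, 2023.
- Z. Li, S. Bhojanapalli, M. Zaheer, S. J. Reddi, and S. Kumar. Robust training of neural networks using scale invariant architectures. arXiv:2202.00980, 2022.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Yi. Accelerating training of batch normalization: A manifold perspective. *UAI*, PMLR 180:1128–1137, 2022. arXiv:2101.02916. Our numbering refers to the arXiv version.

## Appendix A. Proofs in Section 4

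### A.1 Proof of Lemma 1

Put $h=-D^{-1}p$, and let $y=x+sh$ with $0\le s\le1$. Orthogonality gives $\|y^{(i)}\|^2=1+s^2\|h^{(i)}\|^2\ge1$ for $i\ge1$. Thus $y$ lies in the domain, and $y=A\bar y$ with all $a_i\ge1$.

By (1), the block $H_{ij}$ of $H=\nabla^2\mathcal L(y)$ equals $\nabla^2_{ij}\mathcal L(\bar y)/(a_ia_j)$. So (3) and (4) give $\sum_{j=0}^m\|H_{ij}\|\le L_i$ for $0\le i\le m$. Since $\|H_{ij}\|=\|H_{ji}\|$,
$$h^\top Hh\le\sum_{i,j}\|H_{ij}\|\,\frac{\|h^{(i)}\|^2+\|h^{(j)}\|^2}{2}=\sum_{i,j}\|H_{ij}\|\,\|h^{(i)}\|^2\le h^\top Dh=\|p\|_*^2 .$$
The function $s\mapsto\mathcal L(x+sh)$ therefore has second derivative at most $\|p\|_*^2$ on $[0,1]$. Its first derivative at $0$ is $-\langle\nabla\mathcal L(x),p\rangle_*$. Taylor's theorem gives (8). ∎

### A.2 Proof of Theorems 1 and 2

Take $\eta_i=\alpha/L_i$ with $0<\alpha\le1$. Let $N=0$ for PSI-GD and $N=\sigma^2\sum_{i=0}^m1/L_i$ for PSI-SGD.

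Write $x_t=A_t\bar x_t$ and $G_t=\nabla\hat{\mathcal L}_t(\bar x_t)$. By (1), the update (2) is
$$x_{t+1}=x_t-\alpha D^{-1}A_t^2\,\nabla\hat{\mathcal L}_t(x_t)=A_t\big(\bar x_t-\alpha D^{-1}G_t\big).$$
The rescaling $A_t$ does not change the loss, and $G_t^{(i)}\perp\bar x_t^{(i)}$ for $i\ge1$ by (1). Lemma 1 with $p=\alpha G_t$ yields
$$\mathcal L(x_{t+1})\le\mathcal L(x_t)-\alpha\langle\nabla\mathcal L(\bar x_t),G_t\rangle_*+\tfrac{\alpha^2}2\|G_t\|_*^2. \tag{9}$$

Let $q_t=\mathbb E\|\nabla\mathcal L(\bar x_t)\|_*^2$ and $q=\min_{0\le t<T}q_t$. Given the past, $G_t$ has mean $\nabla\mathcal L(\bar x_t)$. Hence the inner product in (9) has expectation $q_t$, and $\mathbb E\|G_t\|_*^2=q_t+\mathbb E\|G_t-\nabla\mathcal L(\bar x_t)\|_*^2\le q_t+N$, by (5) in the stochastic case. Take expectations in (9), sum over $0\le t<T$, and use $\alpha-\alpha^2/2>0$ to obtain
$$T\Big(\alpha-\frac{\alpha^2}2\Big)q\le\Delta+\frac{T\alpha^2}2N. \tag{10}$$

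*PSI-GD.* With $\alpha=1$ and $N=0$, inequality (10) reads $q\le2\Delta/T$. In particular, $T=1$ gives $q_0\le2\Delta$. This last inequality involves only the initial point, so it holds for PSI-SGD too.

*PSI-SGD.* With $\alpha=1/\sqrt T$, inequality (10) and $q\le q_0\le2\Delta$ give
$$\sqrt T\,q\le\Delta+\frac q2+\frac N2\le2\Delta+\frac N2 .$$

Since $\|\cdot\|^2\le\tilde L\|\cdot\|_*^2$, these two bounds on $q$ imply (6) and (7). ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Proposition 1

**Data.** Let $g\in\mathbb R$. Let $w\in\mathbb R^2\setminus\{0\}$ have polar coordinates $(r,\theta)$ and orthonormal polar frame $(e_r,e_\theta)$. Put $F(w)=\frac18\sin8\theta$, and take $n=100$ sample losses
$$\ell_1=100F+\tfrac12g^2,\qquad \ell_2=\dots=\ell_{100}=\tfrac12g^2 .$$
They are smooth and PSI, with $\mathcal L=F+\frac12g^2$ and $\nabla F=r^{-1}\cos(8\theta)\,e_\theta$. At $r=1$, the Hessian of $F$ in the polar frame is
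$$\begin{pmatrix}0&-\cos8\theta\\-\cos8\theta&-8\sin8\theta\end{pmatrix},$$
whose norm is at most $9$. So (3) holds with $L_{11}^{vv}=10$, $L_1^{vg}=0$ and $L^{gg}=1$. This gives $L_1=\tilde L=10$ and $L_0=1$.

**Setup.** Use independent uniform batches of size one, $T=100$, $w_0=(100,0)$ and $g_0=0$. Then $\eta_1=1/100$, $\Delta=1/8$, and $g_t=0$ for all $t$.

**Result.** Suppose that $\theta$ is a multiple of $\pi/4$, so that $\cos8\theta=1$. Drawing $\ell_1$ sends $w=re_r$ to $r(e_r-e_\theta)$, which has angle $\theta-\pi/4$ and length $\sqrt2\,r$. Any other draw leaves $w$ fixed. By induction, $\theta_t$ is always a multiple of $\pi/4$ and $r_t\ge100$. Thus $\|\nabla\mathcal L(\bar x_t)\|^2=1$ for every $t$ and every outcome.

Given the past, the stochastic gradient at $x_t$ has variance $99/r_t^2<1/100$ in the block $w$, and variance zero in the block $g$. The trajectory version of (5) therefore holds with $\sigma^2=1/100$. But the right side of (7) is then
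$$\frac{2\cdot10\cdot\frac18}{10}+\frac{\frac1{100}\cdot10}{20}\Big(1+\frac1{10}\Big)=0.2555<1 .$$
So (7) fails. ∎
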